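\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NE}{\mathsf{NE}}

\begin{document}
\title{A Discrete-time Proof of Convergence of the Decentralized
Actor-Critic Algorithm in General-sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent learners in a general-sum Markov game need not reach an
equilibrium. Maheshwari, Wu and Sastry showed that decentralized actor-critic
learners nevertheless converge almost surely to a superlevel set of any Markov
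near-potential function, at a level determined by the approximate Nash
equilibria. Their proof rests on the theory of two-timescale asynchronous
stochastic approximation with differential inclusions. We give a short proof,
under the same assumptions, that stays in discrete time. It applies one scalar
drift lemma twice, first to the critic's error and then to the potential. From
probability it needs only the Robbins--Siegmund theorem and the strong law for
bounded martingale differences. The potential is never differentiated, and the
constants that define the limit set are explicit.
\end{abstract}

\section{Introduction}
In a Markov game, several agents with different objectives steer a common
state. When they cannot communicate, each agent may simply run a single-agent
reinforcement learning rule on the states and rewards that it observes. Every
agent then faces an environment that shifts as the others learn, and one would
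like to know where the joint policy ends up.

For an actor-critic rule with asynchronous step sizes, this question was
studied in \cite{MWPS} for Markov potential games. Maheshwari, Wu and Sastry
\cite{MWS} extended the answer to general-sum games by introducing Markov
near-potential functions (MNPFs), which adapt the static near-potential games
of \cite{COP}. Their main result, \cite[Theorem 4.1]{MWS}, says that the
policies approach the smallest superlevel set of the MNPF containing a certain
set of approximate equilibria. Its proof has three layers. The theory of
Perkins and Leslie \cite{PL}, built on \cite{BHS}, replaces the iterates by
continuous-time systems. The verification of its hypotheses and the analysis of
the critic come from \cite{MWPS}. A Lyapunov computation along a differential
inclusion completes the argument. Later work on decentralized learning, such as
\cite{DAS,Etesami}, analyzes different algorithms, and we know of no other
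proof of this theorem.

This paper proves the theorem directly from the update equations
(Theorem~\ref{thm:main}). Two observations keep the proof short. First, we
condition on the history \emph{one step before} the current state is revealed.
Every coordinate is then updated with probability bounded away from zero, so no
averaging over time windows is needed. Second, we compare the critic with the
Q-function of the current policy and treat the opponents' exploration as a
bounded bias. This removes the perturbed policies of \cite{MWS} and the lemmas
about them. What is left, for both critic and actor, is a scalar sequence with
small increments and negative drift above a threshold. Lemma~\ref{lem:drift}
shows that its upper limit is at most that threshold.

Several ingredients are borrowed. Lemma~\ref{lem:drift} is a variant of a
result of Liu, Xie and Zhang \cite{LXZ}, who apply the Robbins--Siegmund
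theorem \cite{RS} to the squared excess over a threshold. Our version has
delayed conditioning and uses a higher power, to cover steps that are not
square-summable; see \cite{NNNM} for Lyapunov arguments with such steps.
Conditioning on an earlier time is a familiar way to handle Markov noise
\cite{BRS}, and the self-improving bound on the critic follows Tsitsiklis
\cite{Tsitsiklis}. Identity \eqref{eq:pd} and its use with a mismatch
coefficient are due to Kakade and Langford \cite{KL}. The idea that the
potential rises outside the approximate equilibria is that of \cite{COP,MWS}.

\medskip\noindent
\textbf{Notations.} $\Delta(X)$ is the probability simplex on a finite set $X$,
$\|\cdot\|$ is the Euclidean norm, and $z^{\pm}=\max\{\pm z,0\}$. A function
evaluated at a distribution stands for its average; for example,
$\Phi(\mu,\pi)=\sum_s\mu(s)\Phi(s,\pi)$. The letter $C$ denotes deterministic
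constants independent of time. The symbols $O(\cdot)$, $o(\cdot)$ and the phrase
``for large $t$'' refer to a fixed sample path.

\section{Setup}
The game $G$ has a set $I=\{1,\dots,N\}$ of players, a finite state set $S$,
finite action sets $A_i$, a transition kernel $P(s'|s,a)$, a discount factor
$\gamma\in[0,1)$ and an initial distribution $\mu$ of full support. The rewards
are $r_i(s,a)$, and $r_{\max}=\max_{i,s,a}|r_i(s,a)|$. Player $i$'s stationary
policies form the set $\Pi_i=\Delta(A_i)^S$, and $\Pi=\prod_i\Pi_i$. For
$\pi\in\Pi$ let $P_\pi$ be the induced transition matrix on $S$, and let
$r_{i,\pi}$ be the vector of player $i$'s expected one-stage rewards. The value
function, discounted occupancy measure and Q-function are
\begin{gather}
V_i(\cdot,\pi)=(\mathrm{Id}-\gamma P_\pi)^{-1}r_{i,\pi},\qquad
d^\pi_\mu=(1-\gamma)\,\mu^\top(\mathrm{Id}-\gamma P_\pi)^{-1},\label{eq:V}\\
Q_i(s,a_i;\pi)=r_i(s,a_i,\pi_{-i})
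+\gamma\sum_{s'}P(s'|s,a_i,\pi_{-i})V_i(s',\pi).\label{eq:Q}
\end{gather}
Thus $V_i(s,\pi)=\pi_i(s)^\top Q_i(s;\pi)$, both $|V_i|$ and $|Q_i|$ are at
most $R:=r_{\max}/(1-\gamma)$, and $(1-\gamma)\mu(s)\le d^\pi_\mu(s)\le1$. By
\eqref{eq:V}--\eqref{eq:Q}, $V_i$ and $Q_i$ are smooth near the compact convex
set $\Pi$, hence Lipschitz on it.

\begin{definition}[Approximate equilibria]
$\NE(\epsilon)$ is the set of $\pi\in\Pi$ such that
$V_i(\mu,\pi_i',\pi_{-i})\le V_i(\mu,\pi)+\epsilon$ for all $i\in I$ and
$\pi_i'\in\Pi_i$.
\end{definition}

For $\epsilon\ge0$ this set is compact, and it is nonempty \cite{Fink}. For
each $i$ and $\pi_{-i}$ fix a maximizer $\pi_i^\dagger$ of
$V_i(\mu,\cdot,\pi_{-i})$, and put
\[
D:=\frac1{1-\gamma}\,\sup_{i,\pi_{-i},s}
\frac{d_\mu^{\pi_i^\dagger,\pi_{-i}}(s)}{\mu(s)}.
\]

\section{Markov Near-potential Function}
\begin{definition}[MNPF \cite{MWS}]
A bounded map $\Phi:S\times\Pi\to\mathbb R$ is an MNPF with closeness parameter
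$\kappa\ge0$ if, whenever $\pi$ and $\pi'$ differ only in the policy of one
player $i$,
\begin{equation}\label{eq:mnpf}
\big|\Phi(s,\pi')-\Phi(s,\pi)-V_i(s,\pi')+V_i(s,\pi)\big|
\le\kappa\|\pi_i'-\pi_i\|\qquad\text{for all }s\in S.
\end{equation}
\end{definition}

By averaging, \eqref{eq:mnpf} also holds with $\mu$ in place of $s$. Changing
one player's policy at a time shows that $\Phi(\mu,\cdot)$ is Lipschitz. Define
the continuous functions
\[
g_i(s,\pi):=\max_{a_i}Q_i(s,a_i;\pi)-V_i(s,\pi)\ge0,\qquad
g(\pi):=\sum_{i,s}\mu(s)g_i(s,\pi).
\]
They bound the Nash gap from above, and the gain from a greedy step from below.

\begin{prop}\label{prop:step}
Let $\pi\in\Pi$.
\begin{itemize}
\item[(a)] $\pi\in\NE(Dg(\pi))$.
\item[(b)] Let $q\in\mathbb R^{A_i}$, let $u$ maximize $u^\top q$ over
$\Delta(A_i)$, and let $b\in[0,1]$. Obtain $\pi'$ from $\pi$ by replacing
$\pi_i(s)$, for one player $i$ and one state $s$, with $(1-b)\pi_i(s)+bu$. Then
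\[
\Phi(\mu,\pi')-\Phi(\mu,\pi)\ge b\Big(\mu(s)g_i(s,\pi)
-\frac{2\|q-Q_i(s;\pi)\|_\infty}{1-\gamma}-\sqrt2\,\kappa\Big).
\]
\end{itemize}
\end{prop}

\begin{proof}
For any $\pi'=(\pi_i',\pi_{-i})$, the vector
$(\mathrm{Id}-\gamma P_{\pi'})(V_i(\cdot,\pi')-V_i(\cdot,\pi))$ equals
$r_{i,\pi'}+\gamma P_{\pi'}V_i(\cdot,\pi)-V_i(\cdot,\pi)$, whose entry at $s$
is $(\pi_i'(s)-\pi_i(s))^\top Q_i(s;\pi)$. Multiplying by
$\mu^\top(\mathrm{Id}-\gamma P_{\pi'})^{-1}$ gives
\begin{equation}\label{eq:pd}
V_i(\mu,\pi')-V_i(\mu,\pi)
=\sum_s\frac{d_\mu^{\pi'}(s)}{1-\gamma}\,(\pi_i'(s)-\pi_i(s))^\top Q_i(s;\pi).
\end{equation}
For $\pi_i'=\pi_i^\dagger$ the right side is at most
$D\sum_s\mu(s)g_i(s,\pi)$, which proves (a).

In (b), only one state contributes to \eqref{eq:pd}, and its weight lies
between $\mu(s)$ and $1/(1-\gamma)$. The choice of $u$ gives
$(u-\pi_i(s))^\top Q_i(s;\pi)\ge g_i(s,\pi)-2\|q-Q_i(s;\pi)\|_\infty$. Now apply
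\eqref{eq:mnpf}, using $\|\pi_i'-\pi_i\|\le\sqrt2\,b$.
\end{proof}

\section{Decentralized Actor Critic Algorithm}
\subsection{The Algorithm and Preliminaries}\label{sec:alg}
We recall \cite[Algorithm 1]{MWS}. It uses an exploration parameter
$\theta\in(0,1)$ and step sizes $\alpha(n),\beta(n)\in(0,1]$.%
\footnote{The bound $\beta\le1$ keeps the iterates in $\Pi$. The bound
$\alpha\le1$ is used only to bound $q_i^t$ by a constant. Such a constant
exists without it, since only boundedly many updates can have a step above
one.}
Initially $s^0\sim\mu$, $q_i^0=0$, and $\pi_i^0$ is uniform. At time $t$ the
players independently draw
\[
a_i^t\sim(1-\theta)\pi_i^t(s^t)+\theta\,\mathrm{Unif}(A_i),
\]
and the state moves to $s^{t+1}\sim P(\cdot|s^t,a^t)$. Let $n^t(s)$ and
$\tilde n_i^t(s,a_i)$ count the times $k<t$ with $s^k=s$ and with
$(s^k,a_i^k)=(s,a_i)$, respectively. Write
$\alpha_i^t(s,a_i)=\alpha(\tilde n_i^t(s,a_i)+1)$ and
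$\beta^t(s)=\beta(n^t(s)+1)$. At $(s,a_i)=(s^t,a_i^t)$, player $i$ sets
\begin{align}
q_i^{t+1}(s,a_i)&=q_i^t(s,a_i)+\alpha_i^t(s,a_i)\big[r_i(s,a^t)
+\gamma\pi_i^t(s^{t+1})^\top q_i^t(s^{t+1})-q_i^t(s,a_i)\big],\label{eq:critic}\\
\pi_i^{t+1}(s)&=\pi_i^t(s)+\beta^t(s)\big[u_i^t-\pi_i^t(s)\big],\label{eq:actor}
\end{align}
where $u_i^t$ maximizes $u^\top q_i^t(s)$ over $u\in\Delta(A_i)$. Ties may be
broken by any rule based on the history. All other entries are unchanged.

\begin{assumption}[\cite{MWS}]\label{as}
(a) $\mu$ has full support and $\zeta:=\min_{s,s',a}P(s'|s,a)>0$.

\noindent(b) Each of the sequences $c=\alpha$ and $c=\beta$ is non-increasing,
with $\sum_nc(n)=\infty$, with $\sum_nc(n)^p<\infty$ for some $p\ge2$, and with
$\sup_nc(\lfloor xn\rfloor)/c(n)<\infty$ for every $x\in(0,1)$. Moreover,
$\beta(n)/\alpha(n)\to0$.
\end{assumption}

Let $\F_t$ be the history just before $a^t$ is drawn, and let
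$\E_t=\E[\,\cdot\,|\F_t]$. Then $s^t,q^t,\pi^t$ are $\F_t$-measurable, while
$\beta^t(s)$ is already $\F_{t-1}$-measurable. For $t\ge1$,
\begin{equation}\label{eq:visit}
\Pr(s^t=s\mid\F_{t-1},a^{t-1})\ge\zeta,\qquad
\Pr(s^t=s,\,a_i^t=a_i\mid\F_{t-1},a^{t-1})\ge\zeta\theta/|A_i|.
\end{equation}
Define
\[
\bar\alpha_t:=\max_{i,s,a_i}\alpha_i^t(s,a_i),\qquad
\bar\beta_t:=\max_s\beta^t(s),\qquad
B:=\limsup_{n\to\infty}\frac{\beta(\lfloor\zeta n\rfloor)}{\beta(n)}\in[1,\infty).
\]
The sequences $\bar\alpha_t$ and $\bar\beta_t$ are adapted and non-increasing.
No counter exceeds $t$, so $\alpha_i^t(s,a_i)\ge\alpha(t+1)$ and
$\beta^t(s)\ge\beta(t+1)$.

Finally, let $e_i^t:=q_i^t-Q_i(\cdot,\cdot\,;\pi^t)$ be the critic's error.
Induction gives $\|q_i^t\|_\infty\le R$, and $Q_i$ is Lipschitz, so
\begin{equation}\label{eq:incr}
\|q_i^{t+1}-q_i^t\|_\infty\le C\bar\alpha_t,\qquad
\|\pi^{t+1}-\pi^t\|\le C\bar\beta_t,\qquad
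\|e_i^{t+1}-e_i^t\|_\infty\le C(\bar\alpha_t+\bar\beta_t).
\end{equation}

\subsection{Convergence Guarantees}
The first assertion below is \cite[Theorem 4.1]{MWS}, with an explicit value
for the positive constant $\eta$ that is left unspecified there. The three
lemmas used in the proof are proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
Let $\Phi$ be an MNPF of $G$ with closeness parameter $\kappa$, and let
Assumption~\ref{as} hold. Put $\eta:=\zeta/(2B)$ and
$\Theta:=DN^2\sqrt{2|S|}/\eta$. If $\lambda>0$ and
\begin{equation}\label{eq:theta}
\theta\le\frac{\lambda\sqrt{2|S|}}
{r_{\max}\big(2/(1-\gamma)^3+4/(D(1-\gamma)^2)\big)},
\end{equation}
then $\pi^t$ converges almost surely to the set
\[
\Lambda:=\Big\{\pi\in\Pi:\ \Phi(\mu,\pi)\ge
\min_{y\in\NE(\Theta(\kappa+\lambda))}\Phi(\mu,y)\Big\}.
\]
More precisely, for every $\theta\in(0,1)$, almost surely
\begin{equation}\label{eq:sharp}
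\liminf_{t\to\infty}\Phi(\mu,\pi^t)\ge\min_{y\in\NE(DB\ell/\zeta)}\Phi(\mu,y),
\quad\text{where }\
\ell:=\sqrt2N\kappa+\frac{4N(N-1)\theta r_{\max}}{(1-\gamma)^3}.
\end{equation}
\end{theorem}

\begin{proof}
Pass from $\pi^t$ to $\pi^{t+1}$ by performing \eqref{eq:actor} for one player
at a time. Apply Proposition~\ref{prop:step}(b) to each of these $N$ moves,
with $s=s^t$, $q=q_i^t(s^t)$ and $b=\beta^t(s^t)$. By \eqref{eq:incr}, every
intermediate profile is within $C\bar\beta_{t-1}$ of $\pi^{t-1}$, and $q_i^t$
is within $C\bar\alpha_{t-1}$ of $q_i^{t-1}$. Since $g_i$ and $Q_i$ are
Lipschitz, adding the $N$ inequalities yields
\begin{equation}\label{eq:onestep}
\Phi(\mu,\pi^{t+1})-\Phi(\mu,\pi^t)\ge
\beta^t(s^t)\Big(\mu(s^t)\sum_ig_i(s^t,\pi^{t-1})-\ell_{t-1}\Big),
\end{equation}
where
\[
\ell_t:=\sqrt2N\kappa+\frac2{1-\gamma}\sum_i\|e_i^t\|_\infty
+C(\bar\alpha_t+\bar\beta_t).
\]
Lemmas~\ref{lem:steps} and~\ref{lem:critic} give $\limsup_t\ell_t\le\ell$
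almost surely.

Apart from $s^t$, everything on the right of \eqref{eq:onestep} is
$\F_{t-1}$-measurable. Average over $s^t$ using \eqref{eq:visit}, and then use
Lemma~\ref{lem:steps} and the boundedness of $g$. Almost surely,
\begin{align}
\E_{t-1}\big[\Phi(\mu,\pi^{t+1})-\Phi(\mu,\pi^t)\big]
&\ge\zeta\,g(\pi^{t-1})\min_s\beta^t(s)-\bar\beta_t\,\ell_{t-1}\notag\\
&\ge\bar\beta_t\Big(\frac\zeta B\,g(\pi^{t-1})-\ell-o(1)\Big).\label{eq:actordrift}
\end{align}

Fix a number $x$ below the minimum in \eqref{eq:sharp}. The compact set
$\{\pi:\Phi(\mu,\pi)\le x\}$ is disjoint from $\NE(DB\ell/\zeta)$. By
Proposition~\ref{prop:step}(a), the continuous function $(\zeta/B)g-\ell$ is
positive on this set, so it is at least $2\delta$ there for some $\delta>0$.
Hence, for large $t$, the right side of \eqref{eq:actordrift} is at least
$\delta\beta(t+1)$ whenever $\Phi(\mu,\pi^{t-1})<x$. Apply
Lemma~\ref{lem:drift} to $X_t=-\Phi(\mu,\pi^t)$, with threshold $-x$,
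$c_t=\beta(t+1)$ and $h_t=C\bar\beta_t$. Its conditions on $h_t$ hold by
\eqref{eq:incr}, the Lipschitz property of $\Phi$, and Lemma~\ref{lem:steps}.
We obtain $\liminf_t\Phi(\mu,\pi^t)\ge x$ almost surely. Letting $x$ increase
to the minimum along a sequence proves \eqref{eq:sharp}.

Condition \eqref{eq:theta} implies
$2\theta r_{\max}/(1-\gamma)^3\le\lambda\sqrt{2|S|}$. Therefore
$\ell\le2N^2\sqrt{2|S|}\,(\kappa+\lambda)$, that is,
$DB\ell/\zeta\le\Theta(\kappa+\lambda)$. By \eqref{eq:sharp} and continuity,
every limit point of $(\pi^t)$ lies in $\Lambda$. As $\Pi$ is compact, the
distance from $\pi^t$ to $\Lambda$ tends to zero.
\end{proof}

\begin{remark}[The constant $\eta$]
Our $\eta$ does not depend on $\kappa$, $\lambda$ or $\theta$, and any smaller
positive value also works. If $\beta(n)\sim n^{-c}$ with $0<c\le1$, then
$B=\zeta^{-c}$, so one may take $\eta=\zeta^2/2$. For general steps,
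\cite{MWPS} gives the value $\zeta/A_\zeta$ for the continuous-time approach,
where $A_\zeta\ge\sup_n\beta(\lfloor\zeta n\rfloor)/\beta(n)\ge B$. The
dependence on the step sizes is thus already present in that approach.

The factor $1/2$ in our $\eta$ is not a loss relative to that approach either.
Display (13) of \cite{MWS} omits a factor of two: the lemma it invokes yields
$4\theta N^2r_{\max}/(1-\gamma)^3$. With this factor restored, the estimates of
\cite{MWS} lead to an equilibrium tolerance of at least
\[
\frac{DA_\zeta}{\zeta}\Big(N\sqrt{2|S|}\,\kappa
+\frac{4N^2\theta r_{\max}}{(1-\gamma)^3}\Big),
\]
which is never smaller than the tolerance $DB\ell/\zeta$ in \eqref{eq:sharp}.
\end{remark}

\begin{remark}[Regularity]
The argument in \cite{MWS} uses the gradient of $\Phi$, although
\eqref{eq:mnpf} guarantees only Lipschitz continuity. The proof above uses
\eqref{eq:mnpf} as it stands, so it covers nondifferentiable MNPFs with no
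further work.
\end{remark}

\section{Conclusion}
The convergence theorem of \cite{MWS} follows from a one-step inequality for
the potential, a one-step inequality for the critic, and a scalar drift lemma.
Timescale separation enters only to make the motion of the critic's target
negligible in \eqref{eq:criticdrift}. We have not revisited the refinement in
\cite{MWS} for games with finitely many equilibria.

\appendix
\section{Auxiliary Results}\label{app}
We use two classical facts.
\begin{itemize}
\item \emph{Strong law.} If $M_t$ is a martingale with uniformly bounded
increments, then $M_t/t\to0$ almost surely.
\item \emph{Robbins--Siegmund} \cite{RS}. Let $Z_t,v_t,w_t\ge0$ be integrable
and $\F_{t-1}$-measurable, with $\E_{t-1}Z_{t+1}\le Z_t+v_t-w_t$ and
$\sum_tv_t<\infty$ almost surely. Then, almost surely, $Z_t$ converges and
$\sum_tw_t<\infty$.
\end{itemize}

\begin{lemma}[Drift]\label{lem:drift}
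Let $x\in\mathbb R$, and let $c_t>0$ be numbers with $\sum_tc_t=\infty$ and
$\sum_tc_t^p<\infty$ for some $p\ge2$. Let $X_t$ and $h_t$ be adapted and
uniformly bounded, with $h_t$ non-increasing and $|X_{t+1}-X_t|\le h_t$.
Suppose that on almost every path $h_{t-1}=O(c_t)$, and there is $\delta>0$
such that for large $t$
\[
X_{t-1}>x\quad\Longrightarrow\quad\E_{t-1}[X_{t+1}-X_t]\le-\delta c_t.
\]
Then $\limsup_tX_t\le x$ almost surely.
\end{lemma}

\begin{proof}
Since $c_t\to0$, we may take $p\ge3$. Put $f(z)=((z-x)^+)^p$,
$Y_t=(X_{t-1}-x)^+$ and $Z_t=\E_{t-1}f(X_t)$. Both $X_t$ and $X_{t+1}$ lie
within $2h_{t-1}$ of $X_{t-1}$. The mean value theorem, applied to $f$ and then
to $f'$, gives
\[
f(X_{t+1})-f(X_t)\le pY_t^{p-1}(X_{t+1}-X_t)
+2p^2h_{t-1}^2(Y_t+2h_{t-1})^{p-2}.
\]
Take $\E_{t-1}$. For large $t$, and path-dependent constants $K$ and $K'$,
\begin{equation}\label{eq:rs}
W_t:=\E_{t-1}Z_{t+1}-Z_t\le-p\delta c_tY_t^{p-1}+Kc_t^2(Y_t+c_t)^{p-2}
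\le-\delta c_tY_t^{p-1}+K'c_t^p.
\end{equation}
To check the last step, let $L=\max\{1,2^{p-2}K/\delta\}$. The term containing
$K$ is at most $\delta c_tY_t^{p-1}$ if $Y_t\ge Lc_t$, and at most
$K(L+1)^{p-2}c_t^p$ otherwise.

By \eqref{eq:rs}, $\sum_tW_t^+<\infty$ almost surely. The Robbins--Siegmund
theorem, with $v_t=W_t^+$ and $w_t=W_t^-$, shows that $Z_t$ converges and
$\sum_tW_t^-<\infty$. Then \eqref{eq:rs} gives $\sum_tc_tY_t^{p-1}<\infty$, so
$\liminf_tY_t=0$. Also $|Z_t-Y_t^p|\le Ch_{t-1}\to0$, so $Y_t$ converges. Its
limit is therefore zero.
\end{proof}

The remaining two lemmas concern the algorithm of Section~\ref{sec:alg} under
Assumption~\ref{as}.

\begin{lemma}[Step sizes]\label{lem:steps}
Almost surely,
\[
\bar\alpha_{t-1}=O(\alpha(t+1)),\qquad
\bar\beta_{t-1}=O(\beta(t+1)),\qquad
\bar\beta_t\le(B+o(1))\min_s\beta^t(s).
\]
\end{lemma}

\begin{proof}
Apply the strong law to the indicators of the events in \eqref{eq:visit}, minus
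their conditional probabilities. It gives $\liminf_tn^t(s)/t\ge\zeta$ and
$\liminf_t\tilde n_i^t(s,a_i)/t\ge\zeta\theta/|A_i|$. The first two claims now
follow from Assumption~\ref{as}(b). For $s\ne s'$ we have
$n^t(s')\le t-n^t(s)$, so
$\liminf_tn^t(s)/n^t(s')\ge\zeta/(1-\zeta)>\zeta$. Hence, for large $t$ and all
$s,s'$,
\[
\beta^t(s)\le\beta\big(\lfloor\zeta(n^t(s')+1)\rfloor\big)
\le(B+o(1))\,\beta^t(s').\qedhere
\]
\end{proof}

\begin{lemma}[Critic]\label{lem:critic}
For each player $i$, almost surely
\[
\limsup_{t\to\infty}\|e_i^t\|_\infty\le\frac{2(N-1)\theta r_{\max}}{(1-\gamma)^2}.
\]
\end{lemma}

\begin{proof}
Fix $(s,a_i)$. When $(s^t,a_i^t)=(s,a_i)$, the bracket in \eqref{eq:critic}
equals
\[
\xi_t+\gamma\pi_i^t(s^{t+1})^\top e_i^t(s^{t+1})-e_i^t(s,a_i),
\qquad
\xi_t:=r_i(s,a^t)+\gamma V_i(s^{t+1},\pi^t)-Q_i(s,a_i;\pi^t).
\]
Condition on $\F_t$ and $a_i^t$. With probability
$(1-\theta)^{N-1}\ge1-(N-1)\theta$ no opponent explores, and given this event
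$\xi_t$ has mean zero by \eqref{eq:Q}. Since $|\xi_t|\le2R$, the conditional
mean of $\xi_t$ is at most $\omega:=2(N-1)\theta R$ in absolute value.

Let $X_t=\pm e_i^t(s,a_i)$, with either fixed sign. Let
$h_t=C(\bar\alpha_t+\bar\beta_t)$ be the last bound in \eqref{eq:incr}, and let
$\rho_t=\alpha_i^t(s,a_i)\mathbf 1\{s^t=s,\,a_i^t=a_i\}$. The target
$Q_i(s,a_i;\pi^t)$ moves by at most $C\bar\beta_t$ in one step, so
\[
\E[X_{t+1}-X_t\mid\F_t,a_i^t]
\le\rho_t\big(\omega+\gamma\|e_i^t\|_\infty-X_t\big)+C\bar\beta_t.
\]
Replacing $t$ by $t-1$ inside the parentheses costs at most $2h_{t-1}$. Thus
\begin{equation}\label{eq:criticdrift}
\E_{t-1}[X_{t+1}-X_t]\le(\E_{t-1}\rho_t)
\big(\omega+\gamma\|e_i^{t-1}\|_\infty-X_{t-1}+2h_{t-1}\big)+C\bar\beta_{t-1}.
\end{equation}
Put $c_t=\alpha(t+1)$. Then $\E_{t-1}\rho_t\ge c_t\zeta\theta/|A_i|$ by
\eqref{eq:visit}. By Lemma~\ref{lem:steps} and $\beta(n)/\alpha(n)\to0$, we
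also have $h_{t-1}=O(c_t)$ and $\bar\beta_{t-1}=o(c_t)$.

Let $m$ be the least constant such that $\limsup_t\|e_i^t\|_\infty\le m$ almost
surely; it is finite because $e_i^t$ is uniformly bounded. Take any
$x>\omega+\gamma m$. For large $t$ with $X_{t-1}>x$, the factor multiplying
$\E_{t-1}\rho_t$ in \eqref{eq:criticdrift} is at most
$-(x-\omega-\gamma m)/2$. So Lemma~\ref{lem:drift} applies, and
$\limsup_tX_t\le x$ almost surely. This holds for both signs and all $(s,a_i)$,
whence $m\le x$. It follows that $m\le\omega+\gamma m$, that is,
$m\le\omega/(1-\gamma)$.
\end{proof}

\end{document}
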